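# Cardinality of Minimal ℓ₁ Norm Solutions of Gaussian Linear Inequalities, and How Small p Must Be for ℓ_p to Match ℓ₀

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $m$ Gaussian linear inequalities in $n$ bounded variables, satisfied with small independent random slacks by a planted vector with $k$ nonzeros, we determine the number of nonzeros of the minimal ℓ₁ norm solution. The result holds once $m$ exceeds the ℓ₁ recovery threshold $K$ for equations by a fixed factor greater than two. If the slack density is continuous and positive at zero, $k=o(n)$ and $m/K\to\infty$, this number is $(\frac43+o(1))\,k\ln(n/k)$. Thus neither more inequalities nor smaller slacks make the ℓ₁ solution a sparsest one. When $m/K$ is large and an effective slack $\rho$ is polynomially small in $K$, ℓ_p minimization with a fixed $p<1$ does give a sparsest solution, and one step of successive linearization identifies its support. If also $k\to\infty$, $k\le n/2$ and $\ln K=o(\ln(1/\rho))$, the equivalence of ℓ₀ and ℓ_p has a sharp threshold at $1-p\sim\ln\ln n/(2\ln(1/\rho))$.

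**Keywords:** ℓ₀ minimization, random linear inequalities, linear programming, successive linearization

## 1. Introduction

We study the bounded system
$$Bx\ge b,\quad \|x\|_\infty\le1,\tag{1}$$
with $B\in R^{m\times n}$, and for $0\le p\le1$ the problem
$$\min_x\|x\|_p\ \text{ s.t. (1)}.\tag{2}$$
Fung and Mangasarian [7] proved that (2) yields a sparsest solution for suitably small $p$, and proposed a successive linearization algorithm (SLA) for it. Their experiments contain a striking contrast. For random equations with a planted sparse solution, ℓ₁ minimization attained the planted cardinality in all 900 trials. For random inequalities it did so in none of 900, while the SLA often did. They explained the first fact but not the second. We ask how many nonzeros the ℓ₁ solution of such inequalities has, and how far $p$ must drop below 1 to remove the excess.

The distribution of the test problems is not specified in [7]. We use the following model throughout:
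$$b=B\bar x-\sigma s,\qquad \sigma>0.\tag{3}$$

- The entries of $B$ are independent standard normal.
- The vector $\bar x$ is deterministic, with support $S$, $|S|=k\ge1$, and $\mu\le|\bar x_j|\le1-\mu$ on $S$ for a fixed $\mu>0$.
- The slacks $s_i>0$ are i.i.d. and independent of $B$. They have a density, and their distribution function satisfies $F(t)\sim At^\alpha$ as $t\downarrow0$, with $A,\alpha>0$. Uniform and exponential slacks have $\alpha=1$.

With $g_1$ standard normal, define
$$D(\lambda)=k(1+\lambda^2)+(n-k)E(|g_1|-\lambda)_+^2,\qquad K=\min_{\lambda\ge0}D(\lambda),\qquad \rho=\sigma(K/m)^{1/\alpha}.\tag{4}$$
Here $K$ is the standard formula for the number of Gaussian *equations* that ℓ₁ recovery needs [1, 6]. For $k=o(n)$ it is asymptotic to $2k\ln(n/k)$.

For the Lasso, enough Gaussian measurements give exact support recovery [15]. The closest work on polyhedral constraints is that of Degraux, Fadili, Peyré and Jacques [5]. They identify an extended support for an ℓ_∞ residual constraint, but study its size only numerically. For regression with uniform noise, Knight [10] found the limit law in fixed dimension, and Yi and Neykov [17] bounded the estimation error.

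Scalar equations like ours are familiar from Gordon's method [8, 14], and in [11] they give the cardinality of the Lasso when $m$, $n$ and $k$ are proportional. We need the cardinality for a linear program, including $k=1$ and arbitrarily large $m$. We obtain it by summing over optimal bases, in the manner of Borgwardt [2], and comparing the result with Gordon's auxiliary vectors. Earlier results on the admissible $p$, such as [4, 12, 16], concern equations.

Section 2 determines the cardinality of the ℓ₁ solution. Section 3 treats a fixed $p<1$ and the SLA. Section 4 locates the threshold in $p$, and Section 5 concludes.

As for notation, a prime denotes transposition, a dot a derivative, $\|\cdot\|$ the Euclidean norm, and $\phi_d$ the standard normal density on $R^d$. Subscripts that are sets select rows and columns. We put $\theta_j=\operatorname{sign}\bar x_j$ for $j\in S$ and fix $\varepsilon_0>0$. Positive constants $c,C$ depend only on $F,\mu,\varepsilon_0$ and on a tolerance $\varepsilon$ when one is present. We write $X\asymp Y$ for $cY\le X\le CY$.

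## 2. Cardinality of the Minimal ℓ₁ Norm Solution

For $\lambda\ge0$ and $r>0$, with $g_1$ independent of $s_1$, let
$$N(\lambda)=k+(n-k)P(|g_1|>\lambda),\quad q(r)=P(g_1>s_1/r),\quad \psi(r)=E(g_1-s_1/r)_+^2,\quad Q=q^2/\psi .$$
The cardinality is governed by the equations
$$m\,q(r)=N(\lambda),\qquad m\,Q(r)=D(\lambda).\tag{5}$$

**Proposition 1 (Cardinality of the ℓ₁ Solution).** *Let $k<n$ and $m\ge(2+\varepsilon_0)K$. Then (5) has a unique solution $(\bar\lambda,\bar r)$. Put $\bar d=N(\bar\lambda)$. If $\rho$ is below a constant $c_0>0$, then for every $\varepsilon>0$, with probability at least $1-Ce^{-cK}$, problem (2) with $p=1$ has a unique solution $\hat x$, and*
$$\big|\,\|\hat x\|_0-\bar d\,\big|\le\varepsilon\bar d .$$
*Furthermore:*

*(a) If $k\le n/2$, then $\bar d\ge(1+c)k$. Hence $\hat x$ is a sparsest solution with probability at most $Ce^{-cK}$.*

*(b) If $k/n\to0$ and $m/K\to\infty$, then $\bar d\sim\frac{4}{2+\alpha}\,k\ln(n/k)$.*

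The proof uses four lemmas. Each assumes $m\ge(2+\varepsilon_0)K$ and allows $k=n$, a case needed in Section 4. Let $\lambda_*$ minimize $D$, and define $r_0$ by $m\psi(r_0)=(1+\varepsilon_0/4)K$.

**Lemma 1 (The Scalar Equations).**

*(i) The functions $q,\psi,Q$ are continuous and strictly increasing, and $\psi<q$. As $r\to0$, $q(r)/r^\alpha$ has a positive limit and $\psi/q\to2/(2+\alpha)$.*

*(ii) System (5) has a unique solution. It satisfies $\bar r\le r_0\asymp(K/m)^{1/\alpha}$, $\bar\lambda\ge\max(\lambda_*,c)$, and $\bar d\asymp D(\bar\lambda)\asymp D(\bar\lambda)-\bar d\asymp K$. Also $K\ge\max(k,c\ln n)$.*

*(iii) If $r,\tilde r\le r_0$, $q(r)\ge(1-\varepsilon_1)q(\tilde r)$ and $Q(r)\le(1+\varepsilon_1)Q(\tilde r)$, then $q(r)/q(\tilde r)$ and $Q(r)/Q(\tilde r)$ tend to 1 uniformly as $\varepsilon_1\to0$.*

**Proof:** Both $q$ and $\psi$ increase continuously from 0 to $1/2$. Gaussian integration by parts gives $E[g_1(g_1-s_1/r)_+]=q(r)$, so $\psi<q$. It also shows that $\sqrt Q$ is the derivative of $r\mapsto\|(rg_1-s_1)_+\|_{L^2}$. This function is strictly convex, because $(rg_1-s_1)_+$ is nonnegative and convex in $r$, and no two of these random variables are proportional. Hence $Q$ is strictly increasing.

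Since $F(t)\le Ct^\alpha$, dominated convergence applies to
$$q(r)=E\,F(r(g_1)_+),\qquad \psi(r)=E\int_0^{(g_1)_+}2(g_1-t)F(rt)\,dt .$$
With $E(g_1)_+^{\alpha+2}=(\alpha+1)E(g_1)_+^\alpha$, this proves (i).

Integration by parts also gives
$$D(\lambda)-N(\lambda)=\tfrac12\lambda\dot D(\lambda)=k\lambda^2-(n-k)\lambda E(|g_1|-\lambda)_+ .\tag{6}$$
Thus $N(\lambda_*)=K$. A solution of (5) has $D/N=q/\psi>1$, so $\lambda>\lambda_*$. For $\lambda\ge\lambda_*$ we have $N(\lambda)\le K<m/2$, and the first equation defines a nonincreasing function $r(\lambda)$. Then $D(\lambda)-mQ(r(\lambda))$ increases strictly from a negative value to infinity. This gives existence and uniqueness.

As $\psi(r_0)$ is bounded away from $1/2$, we have $r_0\le C$. So on $(0,r_0]$ each of $q,\psi,Q,q-\psi$ is $\asymp r^\alpha$. The relations $m\psi(\bar r)<\bar d\le K\le D(\bar\lambda)$ and $\bar d/D(\bar\lambda)=\psi(\bar r)/q(\bar r)$ now give the stated orders. By (6), $k\bar\lambda^2\ge cK\ge ck$. Finally, $K\ge\lambda_*^2$ and $K\ge nP(|g_1|>\lambda_*)$ give $K\ge c\ln n$.

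For (iii), take sequences with $\varepsilon_1\to0$ along which $r$ and $\tilde r$ converge. If both limits are 0, the two ratios are asymptotically equal by (i). Otherwise strict monotonicity forces the limits to coincide. ∎

The substitution $x=\bar x+\sigma h$ leads to the linear program
$$\min_h\ f(h):=\theta_S'h_S+\|h_{S^c}\|_1\ \text{ s.t. }\ Bh+s\ge0.\tag{7}$$
We shall compare it with two vectors that have independent components. Let $\gamma\in R^n$ and $g\in R^m$ be standard normal, with $\gamma,g,s$ independent. Put
$$(v_\lambda)_j=\begin{cases}\gamma_j-\lambda\theta_j,&j\in S,\\ \operatorname{sign}(\gamma_j)(|\gamma_j|-\lambda)_+,&j\notin S,\end{cases}\qquad z=z_r=(g-s/r)_+ .$$
Write $R(\lambda)=\|v_\lambda\|$, $d_\lambda=k+\#\{j\notin S:|\gamma_j|>\lambda\}$ and $\Gamma^2=\sum_{z_i>0}g_i^2$. Then $d_\lambda$ is nonincreasing, $R$ is convex, and $R\dot R=-f(v_\lambda)$.

Fix $r\le C$ with $mr^\alpha\le CK$, and $\lambda\in\{\lambda_*,\bar\lambda\}$. Each of the sums
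$$\|z\|_0,\quad g'z,\quad\|z\|^2,\quad\Gamma^2,\quad d_\lambda,\quad R(\lambda)^2,\quad-\lambda f(v_\lambda)\tag{8}$$
lies within $\varepsilon K$ of its mean with probability $1-Ce^{-cK}$. The means are, in order,
$$mq,\quad mq,\quad m\psi,\quad O(mq),\quad N,\quad D,\quad D-N .$$
This is Bernstein's inequality, with the following bounds on the terms.

- The row terms are at most $(1+g_i^2)1_{z_i>0}$, and $mE[e^{g_1^2/4};z_1>0]\le Cmr^\alpha$.
- The terms with $j\notin S$ are at most $(1+\gamma_j^2-\lambda^2)1_{|\gamma_j|>\lambda}$. We have $P(\gamma_j^2-\lambda^2>t\mid|\gamma_j|>\lambda)\le e^{-t/2}$ and $N(\lambda)\le K$.
- The terms with $j\in S$ contribute a $\chi^2_k$ variable and a normal variable of variance $O(k\lambda^2)=O(K)$.

The same bounds show that $H=1+\|z\|_0+\Gamma+\|\gamma_S\|$ has $j$-th moment $O(K^j)$ for each fixed $j$.

**Lemma 2 (Localization).** *The following hold with probability $1-Ce^{-cK}$.*

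*(a) Every feasible $h$ in (7) with $f(h)\le0$ has $\|h\|<r_0$.*

*(b) Suppose $m\ge C_0K$, where $C_0=8(2+3/\mu)^2$. There is a deterministic $r_1\asymp(K/m)^{1/\alpha}$ such that every feasible $h$ with $\|h\|_1\le(3/\mu)\sqrt k\|h\|$ has $\|h\|<r_1$.*

**Proof:** Gordon's theorem [8], in the form [14, Theorem 3], states that for compact sets of unit vectors $\omega,\eta$ and continuous $\Psi$,
$$P\big(\min_\omega\max_\eta\,[\eta'B\omega+\Psi(\omega,\eta)]<t\big)\le2P\big(\min_\omega\max_\eta\,[g'\eta+\gamma'\omega+\Psi(\omega,\eta)]\le t\big).$$
Apply it conditionally on $s$ to $-B$, with $\eta\ge0$, $\Psi=-\eta's/r$, and $\omega$ in a closed cone $\mathcal C$. Let $t\downarrow0$. Since the feasible set is convex and contains 0,
$$P(\text{some feasible }h\in\mathcal C\text{ has }\|h\|\ge r)\le2P\big(\|z_r\|\le\max_\omega(\gamma'\omega)_+\big).$$
For every $h$ we have $\gamma'h\le R(\lambda_*)\|h\|+\lambda_*f(h)$. In case (a) the maximum is therefore at most $R(\lambda_*)$, and (8) applies with $r=r_0$. In case (b) it is at most $R(\lambda_*)+(3/\mu)\sqrt K$, because $f(h)\le\|h\|_1$ and $k\lambda_*^2\le K$. Now (8) applies with $m\psi(r_1)=C_0K/4$. ∎

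If (7) is solvable, then almost surely it has an optimal basis. This consists of a row set $I$, a column set $T\supseteq S$ with $|I|=|T|=d$, and signs $\theta_j$ for $j\in T\setminus S$. With $G=B_{IT}$, $h_T=-G^{-1}s_I$ and $y=(G')^{-1}\theta_T$, it satisfies
$$y>0,\qquad\theta_jh_j>0\ \ (j\in T\setminus S),\qquad|y'B_{Ij}|<1\ \ (j\notin T),\qquad B_{iT}h_T+s_i>0\ \ (i\notin I).\tag{9}$$
The inequalities are strict because each degeneracy lies in the zero set of a nonzero polynomial in $(B,s)$. Hence the solution and its basis are unique. Associate with them
$$r=\|h\|,\qquad\lambda=1/\|y\|,\qquad\tau=\lambda\,y's_I/r .$$

**Lemma 3 (Comparison).** *Let $0<\tau_0\le1$, and let $\mathcal B$ be a Borel set of triples $(d,r,\lambda)$. For each $r$, let $E_r$ be an event containing every outcome of $(\gamma,g,s)$ for which $d=\|z\|_0\ge1$ and there are $\lambda,\tilde\lambda>0$ with $(d,r,\lambda)\in\mathcal B$, $0\le\tilde\lambda^2-\lambda^2\le1/d$ and*
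$$d_{\tilde\lambda}=d,\qquad0\le R(\tilde\lambda)-\frac{g'z}{\|z\|}\le1,\qquad\tilde\lambda\dot R(\tilde\lambda)\ge\frac{g'z-\|z\|^2}{\|z\|}.\tag{10}$$
*Then the probability that (7) has an optimal basis with $r\le r_0$, $\tau\ge\tau_0$ and $(d,r,\lambda)\in\mathcal B$ is at most*
$$\frac C{\tau_0}\int_0^{r_0}E[H^8;\ E_r,\ z_r\ne0]\,\frac{dr}r .$$

**Proof:** *The exact density.* Fix $(I,T,\theta_T)$. Given $G$, substitute $s_I=-Gh_T$, with Jacobian $|\det G|$, and write $h_T=r\omega$. The last two conditions in (9) involve disjoint sets of variables, independent of $(G,s_I)$. They have probabilities $P(|g_1|<\lambda)^{n-d}$ and $(1-q(r))^{m-d}$.

Fix $\omega$ and use an orthonormal basis beginning with it. Then $G=[-\xi,\ Y]$ has independent standard normal entries, and $\theta_T=(-a,\theta_\perp)$ with $\|\theta_\perp\|^2=d-a^2$. The equation $G'y=\theta_T$ gives $a=\xi'y$, which is positive because $r\xi=s_I>0$ and $y>0$. The rest of the equation reads $X'y=0$, where $X=Y-\xi\theta_\perp'/a$. Thus $\eta=y/\|y\|$ is a unit normal to the columns of $X$, and
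$$\tau=\xi'\eta,\qquad\lambda=\tau/a,\qquad|\det G|=\tau\operatorname{vol}(X),$$
where $\operatorname{vol}(X)$ is the $(d-1)$-volume spanned by those columns.

The linear Blaschke–Petkantschin formula [13, Theorem 7.2.1] states that for measurable $\Psi\ge0$,
$$\int\Psi(X)\,dX=\frac12\int_{\|\eta\|=1}\int_{X'\eta=0}\Psi(X)\operatorname{vol}(X)\,dX\,d\eta .$$
On $X'\eta=0$, the density of $X$ equals $(2\pi)^{-(d-1)/2}e^{-\lambda^2(d-a^2)/2}$ times the density of a square normal matrix of order $d-1$. That matrix has independent entries of unit variance and a rank-one mean of norm $\|\xi_\perp\|\|\theta_\perp\|/a$, where $\xi_\perp=\xi-\tau\eta$. Rotating the mean into one entry shows that its expected squared determinant is $(d-1)!\,J$, where
$$J=1+\frac{\|\xi_\perp\|^2(d-a^2)}{(d-1)a^2}\le1+\frac{2\lambda^2\|\xi\|^2}{\tau^2}\qquad(J=1\text{ if }d=1).$$
On the event that this basis is optimal, $(r,\omega,\eta,\xi)$ therefore has density
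$$r^{d-1}\phi_d(\xi)\prod_i\dot F(r\xi_i)\,(1-q(r))^{m-d}P(|g_1|<\lambda)^{n-d}\,\frac{(d-1)!\,e^{(\tau^2-d\lambda^2)/2}}{(2\pi)^{(d-1)/2}}\,\tau J\tag{11}$$
on the set where $\xi>0$, $\eta>0$, $a>0$ and $\theta_j\omega_j>0$ for $j\in T\setminus S$.

*Two radial variables.* We claim that
$$(d-1)!\,e^{\tau^2/2}\le2\iint_{Z>0,\ 0\le R-Z-\tau\le1}(RZ)^{d-1}(R+Z)\,e^{-R^2/2+R\tau-Z^2/2-Z\tau}\,dR\,dZ.\tag{12}$$
With $t=R-Z-\tau$, the exponent is $\tau^2/2-RZ-t^2/2$. For fixed $t$ we have $d(RZ)=(R+Z)\,dZ$. So the integral equals $(d-1)!\,e^{\tau^2/2}\int_0^1e^{-t^2/2}dt$, which proves (12).

Round $\lambda$ up to the nearest $\tilde\lambda\in\{\sqrt{j/d}:j\ge1\}$. This increases $P(|g_1|<\lambda)$, and
$$\phi_d(R\omega+\tilde\lambda\theta_T)\ge(2\pi)^{-d/2}e^{-R^2/2+R\tau-d\lambda^2/2-1/2},\qquad\phi_d(Z\eta+\xi)=\phi_d(\xi)e^{-Z^2/2-Z\tau}.$$
Insert (12) into (11), and change variables to $v=R\omega$, $z_I=Z\eta$ and $s_I=r\xi$. On the region belonging to a given $\tilde\lambda$, the resulting measure is at most $C\tau J(R+Z)\,dr/r$ times
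$$\Big[\phi_d(v+\tilde\lambda\theta_T)P(|g_1|<\tilde\lambda)^{n-d}dv\Big]\Big[\phi_d(z_I+s_I/r)(1-q(r))^{m-d}\prod_{i\in I}\dot F(s_i)\,dz_I\,ds_I\Big].$$
The first bracket is the law of $v_{\tilde\lambda}$ on the event that it has support $T$ and the prescribed signs off $S$. The second is the law of $(z_r,s_I)$ on the event that $z_r$ has support $I$. For different bases, the intersections of these events are disjoint. Conditions (10) hold on the region, since $g'z/\|z\|=Z+\tau$ and $\tilde\lambda\dot R(\tilde\lambda)=\tilde\lambda a\ge\tau$.

*Summation.* On the region, $\tau$, $\|\xi\|$ and $Z$ are at most $\Gamma$. Also $R\le\Gamma+1$ and $\tilde\lambda\le R+\|\gamma_S\|\le H$. Hence $\tau J(R+Z)\le6H^5/\tau_0$, and at most $dH^2\le H^3$ values of $\tilde\lambda$ contribute. Summing over bases and over $\tilde\lambda$ completes the proof. ∎

**Lemma 4 (The Optimal Basis).** *For every $\varepsilon>0$, with probability $1-Ce^{-cK}$, problem (7) has a unique solution, $r<r_0$, and the ratios $d/\bar d$, $q(r)/q(\bar r)$ and $\lambda/\bar\lambda$ lie within $\varepsilon$ of 1.*

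**Proof:** We may assume that $K$ is large. Lemma 2(a) gives solvability and $r<r_0$. Let $\mathcal B$ be the set of triples that violate the assertion about the ratios. For fixed $r\le r_0$, let $E_r$ be the event that some sum in (8), with $\lambda=\bar\lambda$, is farther than $\varepsilon_1K$ from its mean. We show that $E_r$ is admissible in Lemma 3 if $\varepsilon_1$ is small.

Suppose that $E_r$ fails and (10) holds. Then $\dot R(\tilde\lambda)>0$. Also $\bar\lambda\dot R(\bar\lambda)\ge c\sqrt K$, by Lemma 1(ii). Convexity of $R$ and monotonicity of $d_\lambda$ leave two cases:
$$\tilde\lambda\le\bar\lambda,\quad d\ge d_{\bar\lambda},\quad R(\tilde\lambda)\le R(\bar\lambda);\qquad\text{or}\qquad\tilde\lambda>\bar\lambda,\quad d\le d_{\bar\lambda},\quad R(\tilde\lambda)\ge R(\bar\lambda).$$
In the first case $\|z\|_0\ge cK$. In the second, $\Gamma\ge R(\tilde\lambda)-1\ge c\sqrt K$. Either way $mq(r)\ge cK$, and (10) gives
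$$d=mq(r)(1+O(\varepsilon_1)),\qquad R(\tilde\lambda)^2=mQ(r)(1+O(\varepsilon_1)),\qquad\tilde\lambda\dot R(\tilde\lambda)\ge c\sqrt K .$$
By (5), the first two estimates also hold with $(d_{\bar\lambda},R(\bar\lambda),\bar r)$ in place of $(d,R(\tilde\lambda),r)$. In either case Lemma 1(iii) shows that $q(r)/q(\bar r)$, $d/\bar d$ and $R(\tilde\lambda)/R(\bar\lambda)$ tend to 1 as $\varepsilon_1\to0$.

Let $\lambda_-\le\lambda_+$ be the numbers $\tilde\lambda,\bar\lambda$ in order. Convexity gives
$$R(\lambda_+)-R(\lambda_-)\ge c\sqrt K\,(\lambda_+/\lambda_--1),$$
so $\tilde\lambda/\bar\lambda$ also tends to 1. Since $\tilde\lambda^2-\lambda^2\le C/K$ and $\bar\lambda\ge c$, we conclude that $(d,r,\lambda)\notin\mathcal B$. Thus $E_r$ is admissible.

By Hölder's inequality, the integral in Lemma 3 is at most
$$\int_0^{r_0}(EH^{32})^{1/4}\,(mq(r))^{1/4}\,P(E_r)^{1/2}\,\frac{dr}r\le CK^9e^{-c_1K}$$
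for some constant $c_1>0$. Finally, $\tau\ge\min_is_i/r_0$ when $r\le r_0$. So the event $\{r\le r_0,\ \tau<\tau_0\}$ has probability at most $mF(r_0\tau_0)\le CK\tau_0^\alpha$. Take $\tau_0=e^{-c_1K/2}$. ∎

**Proof of Proposition 1:** Every $x=\bar x+\sigma h$ satisfies $\|x\|_1\ge\|\bar x\|_1+\sigma f(h)$. If $\sigma\|h\|<\mu$, then equality holds, $\|x\|_\infty\le1$, and $x$ is nonzero on $S$. For small $c_0$ we have $\sigma r_0<\mu$. The solution of (7) then gives the unique ℓ₁ solution, which has $d$ nonzeros. Lemma 4 gives the estimate.

For (a), suppose $\bar d\le2k$. Then $k\bar\lambda^2\le D(\bar\lambda)\le Ck$, so $\bar d-k\ge c(n-k)\ge ck$. Since $\bar x$ is feasible, a solution with more than $k$ nonzeros is not sparsest.

For (b), identity (6) gives $\lambda_*\to\infty$, and hence $\bar\lambda\to\infty$. The bound $E(|g_1|-\lambda)_+^2\le2\lambda^{-2}P(|g_1|>\lambda)$ then gives $D(\bar\lambda)\sim k\bar\lambda^2$. From $\bar d\asymp D(\bar\lambda)$ we get $nP(|g_1|>\bar\lambda)\asymp k\bar\lambda^2$, so $\bar\lambda^2\sim2\ln(n/k)$. Since $\bar r\to0$, Lemma 1(i) gives $\bar d/D(\bar\lambda)\to2/(2+\alpha)$. ∎

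**Example 1 (Five Percent Sparsity).** The experiments in [7] have $k=0.05n$ and $m\ge0.6n$. Numerically $K\approx0.204n$, so these sizes are covered by Proposition 1. For $\alpha=1$ and $m/n\to\infty$, system (5) reduces to $N(\lambda)=\frac23D(\lambda)$, which gives $\bar d\approx0.14n$. Even with unlimited inequalities, the ℓ₁ solution has almost three times the planted cardinality.

**Remark 1 (Discontinuity at Zero Slack).** On the event of Lemma 2(a), no $h\ne0$ has $Bh\ge0$ and $f(h)\le0$. So for $\sigma=0$ the ℓ₁ solution is exactly $\bar x$. For all small $\sigma>0$ its cardinality is close to $\bar d$, which does not depend on $\sigma$.

## 3. Fixed p < 1 and One Step of Successive Linearization

We record two consequences of the event in Lemma 2(b). Choose $C_1\ge1$ with $\sigma r_1\le C_1\rho$, and suppose $C_1\rho\le\mu/4$.

First, if $x$ solves (1) and $\|x\|_0\le k$, then $x-\bar x$ has at most $2k$ nonzeros. Lemma 2(b) gives $\|x-\bar x\|\le C_1\rho$. Hence **the sparsest solutions of (1) are exactly the solutions supported in $S$.**

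Second, let $x$ solve (2) with $0<p\le1$. Then
$$\|x_{S^c}\|_1\le\|x_{S^c}\|_p^p\le\sum_{j\in S}(|\bar x_j|^p-|x_j|^p)\le\mu^{-1}\|(x-\bar x)_S\|_1 .$$
So Lemma 2(b) applies again, and
$$\|x-\bar x\|\le C_1\rho.\tag{13}$$

The SLA of [7] is a reweighted ℓ₁ method (compare [3, 18]) with a floor $\delta>0$. We start it from $t^0=\max(|\hat x|,\delta)$, where $\hat x$ is an ℓ₁ solution. Given $t^i$, it obtains $(x^{i+1},t^{i+1})$ from
$$\min_{x,t}\ \sum_j(t_j^i)^{p-1}t_j\ \text{ s.t. (1)},\quad|x_j|\le t_j,\quad t_j\ge\delta.\tag{14}$$

**Proposition 2 (One Step Suffices).** *Let $k<n$, $m\ge C_0K$ and $0<p<1$. Suppose that $\rho^{1-p}K^{1+2/\alpha}$ is below a suitable positive constant. With probability at least $1-C/K$, every solution of (2) is sparsest. With the same probability, if $\delta\le\rho/(nK^{1/2+2/\alpha})$, then $\{j:t^i_j>\delta\}=S$ for all $i\ge1$.*

Thus, after one step, deleting the δ-valued columns as in [7] leaves a solvable system all of whose solutions are sparsest.

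**Proof:** Put $L=(mK)^{1/\alpha}\sqrt K$. We have $|B_{ij}|\le Ls_i$ for all $i,j$, except with probability at most $mE\,F(\max_j|B_{1j}|/L)\le C/K$. Assume this and the event of Lemma 2(b).

Let $x$ solve (1), with $\|(x-\bar x)_S\|\le2C_1\rho$. Let $u$ be supported off $S$, with each $u_j$ between 0 and $x_j$. Put
$$\tilde x=(1-\vartheta)(x-u)+\vartheta\bar x,\qquad\vartheta=\min(1,L\|u\|_1/\sigma).$$
Then $\tilde x$ solves (1), because $Bu\le\vartheta\sigma s$ when $\vartheta<1$. Moreover,
$$\|(\tilde x-x)_S\|_1\le2C_1K^{1+2/\alpha}\|u\|_1.\tag{15}$$

If $x$ solves (2), let $u$ be its part off $S$. By (13) and (15), passing to $\tilde x$ changes $\|x\|_p^p$ by at most
$$\big[(4C_1/\mu)K^{1+2/\alpha}-(2C_1\rho)^{p-1}\big]\,\|u\|_1.\tag{16}$$
The bracket is negative by hypothesis, so $u=0$.

For the SLA, assume inductively that $t^i_j\ge\mu/2$ on $S$ and $t^i_j\le2C_1\rho$ off $S$. This holds for $i=0$ by (13). Let $x=x^{i+1}$. Split its part off $S$ as $u+e$, where $u_j=\operatorname{sign}(x_j)(|x_j|-\delta)_+$.

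Since $Be\le Ln\delta s\le\sigma s$, the vector $h=(x-e-\bar x)/(2\sigma)$ is feasible in (7). Comparing objective values with $\bar x$ in (14) gives $\|u\|_1\le(2/\mu)\|(x-\bar x)_S\|_1$. Lemma 2(b) then yields $\|x-e-\bar x\|\le2C_1\rho$. Passing to $\tilde x$ changes the objective of (14) by at most (16). Hence $u=0$, and the induction continues. ∎

## 4. How Small p Must Be

Define $r^\circ$ by $mq(r^\circ)=k$, and put
$$\lambda_0^2=\frac{q(r^\circ)}{\psi(r^\circ)}-1,\qquad M=\frac{\sqrt{2\ln n}}{\lambda_0},\qquad\beta_0=\alpha+3+\frac1\alpha,\qquad\beta=2\beta_0+4 .$$
For $m\ge C_0K$, Lemma 1 gives $\lambda_0\asymp1$. Also $\lambda_0^2\to\alpha/2$ as $m/k\to\infty$.

**Proposition 3 (Threshold in p).** *Let $k\to\infty$, $k\le n/2$, $m\ge C_0K$ and $\rho\le K^{-\beta}$. Let $p\in(0,1]$ be deterministic, possibly depending on $n$, and fix $\varepsilon\in(0,1)$. The following hold with probability tending to one.*

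*(a) If $(C_1\rho/\mu)^{p-1}\ge(1+\varepsilon)pM$, then every solution of (2) is sparsest.*

*(b) If $(\rho K^{-\beta})^{p-1}\le(1-\varepsilon)pM$, then no solution of (2) is sparsest.*

*In particular, suppose $\ln K=o(\ln(1/\rho))$, and put*
$$\Lambda=\frac{\ln\ln n}{2\ln(1/\rho)} .$$
*Then the conclusion of (a) holds if $1-p\ge(1+\varepsilon)\Lambda$, and that of (b) holds if $1-p\le(1-\varepsilon)\Lambda$.*

**Proof:** Let $\Phi(x)=\sum_{j\in S}|x_j|^p$. Write its gradient in $x_S$ at $\bar x$ as $\chi w$, with $\|w\|=\sqrt k$. Then $p\le\chi\le p\mu^{p-1}$. Let $B_S$ denote the columns of $B$ in $S$, and consider
$$\min_{h\in\mathcal P}w'h,\qquad\mathcal P=\{h\in R^k:B_Sh+s\ge0\}.\tag{17}$$
Let $h^\circ$ be its solution, $I$ its active rows, $G=B_{IS}$ and $y=(G')^{-1}w$. All events below have probability tending to one.

By Lemma 2(b), $\mathcal P$ lies in the ball of radius $r_1$. By rotation invariance, Lemma 4 with $n=k$ applies to (17). It gives $\lambda_0\|y\|\to1$ and $r:=\|h^\circ\|\ge cr_1K^{-1/\alpha}$. The columns off $S$ are independent of (17), so
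$$W:=\max_{j\notin S}|y'B_{Ij}|=(1+o(1))M,\qquad\max_{j\notin S}\|B_{Ij}\|\le K.\tag{18}$$

*The inactive rows are not close.* Put $\ell=r_1K^{-\beta_0}$ and $\|B_i\|_*=\|B_{iS}\|+\|B_{iS^c}\|_\infty$. We claim that
$$B_{iS}h^\circ+s_i\ge\ell\|B_i\|_*\qquad(i\notin I).\tag{19}$$
Given $I$ and its rows, the other rows are independent. Each is conditioned only on $B_{iS}h^\circ+s_i\ge0$, an event of probability at least $1/2$.

For an unconditioned row, write $B_{iS}h^\circ=-rg_1$, and suppose $0\le s_i-rg_1<\ell\|B_i\|_*$.

- If $\|B_i\|_*\le K$, then $s_i\le2rK$, and $g_1$ lies in an interval of length $\ell K/r$ determined by $s_i$. This has probability at most $Cr^\alpha K^{\alpha+1}\ell/r$.
- If $\|B_i\|_*>K$, then $s_i\le2r\|B_i\|_*$. This has probability at most $Cr^\alpha K^{-2}$, because $E\|B_i\|_*^{2\alpha+4}\le CK^{\alpha+2}$.

Since $mr^\alpha\le CK$, a union bound shows that (19) fails with conditional probability $O(1/K)$.

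*The basis is stable.* Let $\nu_i$ be the normalized columns of $G^{-1}$, which are the edge directions at $h^\circ$. With $\varepsilon_1=K^{-\beta_0-1}$, we claim that
$$w'\nu_i>\varepsilon_1\quad\text{for all }i.\tag{20}$$
The argument adapts an idea of Kelner and Spielman [9]. By rotation invariance we may take $w=\sqrt k\,\gamma/\|\gamma\|$, where $\gamma\in R^k$ is an independent standard normal vector. Fix $\mathcal P$ inside the ball of radius $r_1$, and put $V(\gamma)=\min_{\mathcal P}\gamma'h$. For an independent copy $\tilde\gamma$, let
$$\Delta=V(\gamma)-E_{\tilde\gamma}V(\gamma+\varepsilon_1\tilde\gamma).$$
Concavity gives $\Delta\ge0$, and homogeneity gives
$$E_\gamma\Delta=\big(1-\sqrt{1+\varepsilon_1^2}\big)EV(\gamma)\le\varepsilon_1^2r_1\sqrt k .$$
Suppose that (19) holds, $\|\gamma\|\le2\sqrt k$, and (20) fails for some $i$. Both $h^\circ$ and $h^\circ+\ell\nu_i$ lie in $\mathcal P$, so $\Delta\ge\ell\varepsilon_1E(g_1-2)_+$. By Markov's inequality this has probability at most $C\varepsilon_1r_1\sqrt k/\ell\le CK^{-1/2}$. This proves (20).

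The $i$-th column of $G^{-1}$ has norm $y_i/(w'\nu_i)$. Hence (20) also gives $\|G^{-1}\|\le C/\varepsilon_1$.

*Proof of (a).* Let $x=\bar x+\sigma h$ solve (2), and put $u=h_{S^c}$. Write the gradient of $\Phi$ at $x$ as $\chi\tilde w$. By (13), $\|\tilde w-w\|\le C\rho<\varepsilon_1$. So $\tilde y=(G')^{-1}\tilde w$ is positive by (20), and $\max_{j\notin S}|\tilde y'B_{Ij}|\le W+o(1)$ by (18). Feasibility of $h$ in the rows $I$ gives
$$\tilde w'(h^\circ-h_S)\le\tilde y'B_{IS^c}u\le(W+o(1))\|u\|_1 .$$
Let $x^\circ=\bar x+\sigma h^\circ$, with $h^\circ$ extended by zeros. It solves (1). Concavity of $\Phi$ near $\bar x$ and (13) give
$$\|x^\circ\|_p^p-\|x\|_p^p\le\sigma\|u\|_1\big[p\mu^{p-1}(W+o(1))-(C_1\rho)^{p-1}\big].$$
The bracket is negative by (18) and the hypothesis. Hence $u=0$, and $x$ is sparsest.

*Proof of (b).* Let $j$ attain $W$, and put $t=\ell K^{-\beta_0-3}$. Define $h$ by
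$$h_j=t\operatorname{sign}(y'B_{Ij}),\qquad h_S=h^\circ-h_jG^{-1}B_{Ij},$$
with zeros elsewhere. The rows in $I$ remain active. Since $\|h_S-h^\circ\|\le\ell$, the other rows remain satisfied by (19). Thus $x=\bar x+\sigma h$ solves (1). As $w'h_S=w'h^\circ-tW$, concavity gives
$$\|x\|_p^p\le\Phi(\bar x)+\sigma\chi w'h^\circ-\sigma t\big[\chi W-(\sigma t)^{p-1}\big].$$
Here $\sigma t\asymp\rho K^{1-\beta}$. The hypothesis implies $pM\ge1$, so the bracket is eventually at least $\varepsilon/2$.

On the other hand, every sparsest solution is supported in $S$ and lies within $C_1\rho$ of $\bar x$. By Taylor's theorem its objective value is at least $\Phi(\bar x)+\sigma\chi w'h^\circ-C\rho^2$. Since $\rho^2\le\rho K^{-\beta}=o(\sigma t)$, the point $x$ is strictly better than all of them.

The last assertion follows by taking logarithms. Indeed, $\ln M=\frac12\ln\ln n+O(1)$, and $\Lambda\to0$ because $K\ge c\ln n$. ∎

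**Example 2 (Slacks of Order One).** Take slacks uniform on $[0,1]$, $\sigma=1$, $m=n$ and $k=\lceil\ln n\rceil$. Then $K\asymp\ln^2n$ and $\rho=K/n$. With probability tending to one, the sparsest solutions have $\lceil\ln n\rceil$ nonzeros, while the ℓ₁ solution has $(\frac43+o(1))\ln^2n$. The equivalence of ℓ₀ and ℓ_p sets in at
$$p=1-(1+o(1))\frac{\ln\ln n}{2\ln n}.$$

## 5. Conclusion and Outlook

For planted Gaussian inequalities with small slack and $m\ge(2+\varepsilon_0)K$, the cardinality of the ℓ₁ solution is given by the two scalar equations (5). For $k\le n/2$ it exceeds the optimum by at least a constant factor, however many inequalities are added. Under the further assumptions of Sections 3 and 4, one reweighting step and a column deletion remove the excess. So does a small decrease in $p$, whose size we have found to first order when $\ln K=o(\ln(1/\rho))$. This accounts, within the model (3), for the contrast observed in [7].

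Our results for $p<1$ require $\rho$ to be polynomially small in $K$. Whether a sharp threshold persists for constant $\rho$, or for non-Gaussian matrices, remains open.
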